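# WHY IS HARM HARD TO DETECT BUT EASY TO CORRECT? A HALF-SPACE PROOF

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to show that a harmful update is harder to detect than to correct? The detection–correction theorem of Anonymous (2027) was proved with Gaussian relative entropy, its additivity over samples, the Bretagnolle–Huber inequality, and a separate Gaussian tail estimate. We replace all four by one observation: if $\langle z,h\rangle\ge0$, then $\|z-h\|^2\le\|z\|^2+\|h\|^2\le\|z+h\|^2$. The left inequality gives the detection bound, and the right one gives the Gaussian correction bound. The only Gaussian probability we evaluate is that of a half-space through the origin, which is $1/2$ by symmetry. The proof recovers the whole theorem with its constants, including singular covariances and randomized detectors.

## 1 Introduction

An optimizer step $\Delta$ changes a protected loss with gradient $G$ by $G^\top\Delta$, to first order. A controller that sees only $N$ noisy gradients can try to determine the sign of this change, or it can subtract a positive multiple of their average from the step. The central result of Anonymous (2027, Theorem 5) separates these tasks. The sample size needed for the first contains the factor $1/\cos^2\theta$, where $\theta$ is the angle between $G$ and $\Delta$. The reliability of the second does not depend on $\Delta$.

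The original proof treats the two tasks with different tools. For detection, it computes a Kullback–Leibler (KL) divergence through a pseudoinverse and passes to $N$ samples. It then quotes the Bretagnolle–Huber inequality, which carries the argument against arbitrary detectors. For correction, it quotes Chebyshev's inequality and a Gaussian tail bound.

We derive both Gaussian statements by translating a subset of a half-space. Translating it deeper into the half-space by a distance $t$ multiplies its probability by at most $e^{-t^2/2}$. Translating it the opposite way multiplies its probability by at least $e^{-t^2/2}$. This note provides:

- A complete proof of the theorem from this comparison, with no divergence, convexity inequality, optimal test, or quoted tail estimate (Section 3 and Appendix A).
- A stronger conclusion from the same lines: the detection bound persists when only one of the two error probabilities is at most $\delta$ and the other is as large as $1/4$ (Section 3.2).

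## 2 Related Work

Reducing a lower bound to two hypotheses is Le Cam's method (see Tsybakov, 2009), and our two means are an instance of the pair used by Anonymous (2027). The usual ways to finish are the inequality of Bretagnolle & Huber (1979), data processing for the KL divergence (Kaufmann et al., 2016; Kim, 2026), the Bhattacharyya coefficient (Kailath, 1967), and the lemma of Neyman & Pearson (1933) followed by a Gaussian tail lower bound (Chang et al., 2011; Côté et al., 2012). Appendix B compares these routes with ours.

The closest earlier argument is the classical change of measure on an event where the likelihood ratio exceeds a threshold (Tsybakov, 2009, Proposition 2.1; Polyanskiy et al., 2010). Our detection step is that argument with the threshold placed at the median, and bounding a Gaussian tail by translating the density is folklore. Neither device is ours. Our observation is that they are the two sides of one pointwise inequality, and that this inequality already yields the constants of the theorem.

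## 3 Understanding the Asymmetry

This section states the theorem, introduces the one lemma it needs, and explains how each part follows. Appendix A contains the full proofs, which rely on none of the cited results.

**Problem setup.** Let $g_1,\dots,g_N\in\mathbb R^p$ be i.i.d. with mean $G\ne0$ and finite, possibly singular, covariance $\Sigma$. Let $\widehat G_N$ be their average. Fix $\Delta$ with $G^\top\Delta\neq0$ and $\sigma^2:=\Delta^\top\Sigma\Delta>0$, and set

$$u=\frac{G}{\|G\|},\qquad v=\frac{\Delta}{\|\Delta\|},\qquad \cos\theta=u^\top v,\qquad m=|G^\top\Delta|=\|G\|\|\Delta\||\cos\theta|.$$

A *detector* is a measurable, possibly randomized, rule that maps $N$ gradients to a sign. It may know $\Sigma$, $\Delta$, and $m$. On gradients with mean $\mu$, it *errs* if its output differs from the sign of $\mu^\top\Delta$. The *first-order benefit* of replacing $\Delta$ by $\Delta-d$ is $G^\top d$.

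**Theorem 1** (Detection–correction asymmetry; Anonymous, 2027, Theorem 5)**.**

(i) Detection. *Suppose a detector errs with probability at most $\delta<1/4$ on $N$ independent $\mathcal N(\mu,\Sigma)$ gradients whenever $|\mu^\top\Delta|=m$. Then $\delta>0$ and*

$$N\ \ge\ \frac{v^\top\Sigma v}{2\|G\|^2\cos^2\theta}\,\log\frac1{4\delta}.\tag{1}$$

(ii) Correction. *The event $F=\{\langle G,\widehat G_N\rangle\le0\}$ satisfies*

$$\Pr[F]\le\frac{u^\top\Sigma u}{N\|G\|^2},\qquad\text{and, if the gradients are Gaussian,}\qquad \Pr[F]\le\exp\Big(-\frac{N\|G\|^2}{2u^\top\Sigma u}\Big).\tag{2}$$

*When $F$ does not occur, all corrections $d=\lambda\widehat G_N$ with $\lambda>0$ have positive first-order benefit, regardless of the sign of $G^\top\Delta$.*

The exponential in Eq. (2) is read as zero if $u^\top\Sigma u=0$.

### 3.1 The Half-Space Comparison

Changing the mean of a Gaussian translates its density. The ratio of the translated density to the original takes every positive value, so no uniform comparison holds on the whole space.

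**Q1: Where can a Gaussian be compared with its translates?**

The ratio varies only through the cross term in $\|z\pm h\|^2$. On a half-space this term has a known sign and can be dropped. Lemma 2 records the result, and Appendix A.1 proves it.

**Lemma 2** (Half-space comparison)**.** *Let $Z$ be standard Gaussian in $\mathbb R^n$, let $h\neq0$, and put $H=\{z:\langle z,h\rangle\ge0\}$. Then $\Pr[Z\in H]=1/2$, and every measurable $f:\mathbb R^n\to[0,1]$ that vanishes outside $H$ satisfies*

$$\mathbb E f(Z-h)\ \le\ e^{-\|h\|^2/2}\,\mathbb E f(Z)\ \le\ \mathbb E f(Z+h).\tag{3}$$

**Remark 1.** The dimension does not appear in Eq. (3). We can therefore apply it to the noise of all $N$ gradients at once, without reducing to a sufficient statistic. Working with the noise also means that $\Sigma$ is never inverted.

### 3.2 Detection

The lemma sees only half of the sample space, while a detector may use all of it.

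**Q2: Why is half of the space enough?**

Under the mean $G$, the detector errs with probability below $1/4$, and $H$ has probability $1/2$. The detector is therefore correct on a part of $H$ of probability above $1/4$. Under the reflected mean

$$G'=G-\frac{2\,G^\top\Delta}{\sigma^2}\,\Sigma\Delta,\qquad\text{for which}\quad G'^\top\Delta=-G^\top\Delta,\tag{4}$$

the same answers are wrong. The right inequality of Eq. (3) bounds their probability from below. Appendix A.2 turns this into the following statement.

**Proposition 3** (Error trade-off)**.** *If a detector errs with probability at most $\alpha$ on $N$ independent $\mathcal N(G,\Sigma)$ gradients and at most $\beta$ on $N$ independent $\mathcal N(G',\Sigma)$ gradients, then*

$$\beta\ \ge\ \big(\tfrac12-\alpha\big)\,e^{-2Nm^2/\sigma^2}.\tag{5}$$

**Remark 2.** Theorem 1(i) follows by taking $\alpha=\beta=\delta$, but $\alpha=1/4$ and $\beta=\delta$ already give Eq. (1). Thus a detector that rarely misses harmful updates needs this many examples even if it may raise false alarms a quarter of the time. The Bretagnolle–Huber inequality bounds only $\alpha+\beta$ and does not give this conclusion. Kim (2026) discusses that limitation and treats unequal errors through directed KL divergences.

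### 3.3 Correction

A correction fails when the standardized noise along $-u$ reaches $t=\|G\|\sqrt{N/(u^\top\Sigma u)}$. The second moment bounds the probability of this event by $1/t^2$. For Gaussian gradients, we view $[t,\infty)$ as a translate of the half-line $[0,\infty)$, and the left inequality of Eq. (3) gives $\frac12e^{-t^2/2}$ (Appendix A.3).

**Remark 3.** The asymmetry is a comparison of two translation lengths. Reversing the sign of the score takes a translation of length $2\sqrt N\|G\||\cos\theta|/\sqrt{v^\top\Sigma v}$. Destroying the alignment of the estimate takes one of length $\sqrt N\|G\|/\sqrt{u^\top\Sigma u}$. Only the first contains the cosine.

## 4 Conclusion

Both Gaussian bounds in the detection–correction theorem follow from dropping a cross term on a half-space, and the distribution-free bound follows from a second moment. The argument keeps the Gaussian assumption of the original lower bound. It matches the leading constant of Eq. (1), which is not optimal (Appendix B). The prediction-error and trajectory bounds of Anonymous (2027) are separate results and are not treated here.

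## A Proofs

### A.1 The half-space comparison

*Proof of Lemma 2.* The boundary of $H$ has probability zero and $-Z$ has the same law as $Z$, so $\Pr[Z\in H]=1/2$. For $z\in H$ we have $\|z+h\|^2\ge\|z\|^2+\|h\|^2\ge\|z-h\|^2$. The density $\varphi(z)=(2\pi)^{-n/2}e^{-\|z\|^2/2}$ therefore satisfies

$$\varphi(z+h)\ \le\ e^{-\|h\|^2/2}\varphi(z)\ \le\ \varphi(z-h)\qquad(z\in H).$$

The outer terms are the densities of $Z-h$ and $Z+h$, respectively. Multiply by $f(z)$ and integrate. □

### A.2 The error trade-off

*Proof of Proposition 3.* For $z=(z_1,\dots,z_N)\in\mathbb R^{Np}$, let $a(z)$ be the probability that the detector outputs the sign of $G^\top\Delta$ on the input $(G+\Sigma^{1/2}z_i)_{i\le N}$. Set

$$w=-\frac{2\,G^\top\Delta}{\sigma^2}\,\Sigma^{1/2}\Delta,\qquad h=(w,\dots,w),$$

so that $G+\Sigma^{1/2}w=G'$ and $\|h\|^2=4Nm^2/\sigma^2>0$.

For standard Gaussian $Z$, the choice $z=Z$ produces independent $\mathcal N(G,\Sigma)$ gradients, and $z=Z+h$ produces independent $\mathcal N(G',\Sigma)$ gradients. The two correct signs are opposite by Eq. (4), so $\mathbb Ea(Z)\ge1-\alpha$ and $\mathbb Ea(Z+h)\le\beta$.

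Apply Lemma 2 to $f=a\mathbf 1_H$. Since $a\ge f\ge\mathbf 1_H-(1-a)$,

$$\beta\ \ge\ \mathbb Ef(Z+h)\ \ge\ e^{-\|h\|^2/2}\,\mathbb Ef(Z)\ \ge\ e^{-2Nm^2/\sigma^2}\big(\tfrac12-\alpha\big).\qquad\square$$

### A.3 Detection–correction asymmetry

*Proof of Theorem 1. Detection.* Both $\mu=G$ and $\mu=G'$ satisfy $|\mu^\top\Delta|=m$. Eq. (5) with $\alpha=\beta=\delta<1/4$ gives $4\delta\ge e^{-2Nm^2/\sigma^2}>0$. Take logarithms and substitute $\sigma^2/m^2=v^\top\Sigma v/(\|G\|^2\cos^2\theta)$.

*Correction.* Let $s=\sqrt{u^\top\Sigma u}$. If $s=0$, then $u^\top\widehat G_N=\|G\|>0$ almost surely and $\Pr[F]=0$. Otherwise put

$$X=\frac{\sqrt N\,(\|G\|-u^\top\widehat G_N)}{s},\qquad t=\frac{\sqrt N\,\|G\|}{s}>0.$$

Then $X$ has mean zero and variance one, and $F=\{X\ge t\}$. Hence $t^2\Pr[F]\le\mathbb EX^2=1$, which is the first bound in Eq. (2).

For Gaussian gradients, $X$ is standard Gaussian. Lemma 2 with $n=1$, $h=t$, and $f=\mathbf 1_{[0,\infty)}$ gives $\Pr[F]=\mathbb Ef(X-t)\le\frac12e^{-t^2/2}$, which implies the second bound.

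Finally, outside $F$ we have $G^\top(\lambda\widehat G_N)=\lambda\langle G,\widehat G_N\rangle>0$ for every $\lambda>0$. □

## B Comparison with Other Routes

Nothing in this appendix is needed for the proof. Write $r=\sqrt N\,m/\sigma$, and let $\Phi$ be the standard normal distribution function. Theorem 1(i) is equivalent to $\delta\ge\frac14e^{-2r^2}$. Every route in Table 1 starts from the same pair of Gaussians, and the table lists the work that remains.

Table 1: Routes to the detection bound.

| Route | Quantity evaluated | Further steps | Result |
|---|---|---|---|
| Bretagnolle–Huber (original) | KL divergence, $2r^2$ | Overlap bound, Cauchy–Schwarz, and Jensen, inside the quoted inequality | $\delta\ge\frac14e^{-2r^2}$ |
| Data processing | KL divergence, $2r^2$ | Log-sum inequality and an estimate of the binary divergence | $\delta\ge\frac1{2.4}e^{-2r^2}$ |
| Bhattacharyya | Affinity integral, $e^{-r^2/2}$ | Cauchy–Schwarz on each decision region | $\delta\ge\frac14e^{-r^2}$ |
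| Neyman–Pearson | Error of the sign test, $\Phi(-r)$ | Optimality of that test, then a tail lower bound to reach Eq. (1) | $\delta\ge\Phi(-r)$, sharp |
| This note | Mass of a half-space, $1/2$ | Dropping a term of known sign | $\delta\ge(\frac12-\delta)e^{-2r^2}$ |

The Bhattacharyya and Neyman–Pearson routes give better exponents than the theorem asserts. Each of the first four routes, however, evaluates a functional of the two distributions and then relates it to the error of an arbitrary detector. Each also needs a further step for the Gaussian bound in part (ii). Our proof is simpler in that it has no such intermediate functional, and one pointwise inequality serves both parts.
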